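\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\def \R {\mathbb{R}}
\def \E {\mathrm{E}}
\def \Kh {\widehat{K}}
\def \Ab {\overline{A}}
\def \A {\mathcal{A}}
\def \C {\mathcal{C}}
\def \G {\mathcal{G}}
\def \Lg {\mathcal{L}}
\def \ii {\mathrm{i}}
\def \lmin {\lambda_{\min}}
\def \eps {\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Sharp Bound for the Nystr\"{o}m Method\\ with Independently Sampled Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard guarantee for the Nystr\"{o}m method requires $O(d\ln d)$ independently sampled columns, where $d$ is the effective dimension of the kernel matrix $K$ at level $\lambda$. We determine which kernel matrices need the logarithm. With leverage score sampling, or with uniform sampling and bounded coherence, the regularized method reaches error $O(\lambda)$ from $O(d)$ columns with probability $1-1/d$ if and only if, for some $c>0$, every principal submatrix of $K(K+\lambda I)^{-1}$ of sampling probability at most $c\ln d/d$ has norm at most $1-c$. When the logarithmic term dominates, our bound also gives the sharp leading constant for homogeneous kernels. The upper bounds hold for the unregularized method too. They follow from a new inequality for sums of random rank one matrices: up to a small shift that does not depend on the dimension, the smallest eigenvalue obeys the scalar Chernoff bound of the worst fixed direction, multiplied by $O(d)$.
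\end{abstract}

\section{Introduction}

The Nystr\"{o}m method approximates an $N\times N$ kernel matrix from $m$ sampled columns~\citep{WS,DM}. It often works much better than its error bounds predict, and a long line of work has looked for the property of the matrix that explains this. \citet{MYJ} proposed a large eigengap. Under that assumption they reduced the additional Frobenius error from $O(N/m^{1/4})$ to $O(N/m^{1/2})$, and they suggested power law spectra as the next case to study. Later analyses use coherence and ridge leverage scores~\citep{Gittens,Jin,Bach,AM,MM}. The best of them require $O(d\ln d)$ columns, where $d$ is the effective dimension. For power law spectra, any low rank method needs rank $\Omega(d)$ to reach the same accuracy. The logarithm is needed for block diagonal matrices, because every block has to be sampled.

We show that missing a small set of columns is essentially the only reason for the logarithm. We introduce the \emph{deletion gap}, which measures how much is lost when the worst set of columns of a given probability is removed. Upper and lower bounds in terms of this gap yield a necessary and sufficient condition for $O(d)$ columns to suffice. The main tool is a new lower tail inequality for sums of random rank one matrices. It applies even when the empirical integral operator does not concentrate around its mean.

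Section~\ref{sec:back} reviews the known bounds and describes the result. Section~\ref{sec:bounds} gives the formal statements, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Background and Motivation}\label{sec:back}

Let $K\in\R^{N\times N}$ be positive semidefinite and let $\lambda>0$. Columns are drawn independently with probabilities $q_1,\ldots,q_N>0$, and we write $q(B)=\sum_{i\in B}q_i$. Define
\[
P=K(K+\lambda I)^{-1},\qquad d=\tr P,\qquad R=\max_i P_{ii}/q_i .
\]
The $P_{ii}$ are the ridge leverage scores and $d$ is the effective dimension. We assume $d\ge1$. Leverage score sampling, $q_i=P_{ii}/d$, has $R=d$ for every $K$. For uniform sampling, $R/d$ is a measure of coherence. Matrix concentration inequalities~\citep{Rudelson,Tropp12} show that the spectral error is $O(\lambda)$ with probability $1-\delta$ once
\begin{equation}\label{eq:old}
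m\ \gtrsim\ R\ln(d/\delta);
\end{equation}
see~\citep{Bach,AM,MM} for versions of this statement. The bound is tight in the worst case. However, it sees only the diagonal of $P$, so it cannot distinguish a block diagonal matrix from a matrix with random eigenvectors. This raises the question:

{\it For which kernel matrices can the logarithm in (\ref{eq:old}) be removed, and how many columns are needed when it cannot?}

Whether independent samples require logarithmic oversampling is also a recurring question in approximation theory; see \citet{SU} and \citet[Section 6.3]{KU}.

Our answer uses the principal submatrices $P_{BB}$ of $P$. For $\beta>0$ define the \emph{deletion gap}
\begin{equation}\label{eq:gap}
\ell(\beta)=1-\max\{\|P_{BB}\|_2:\ B\subseteq[N],\ q(B)\le\beta\}\ \in(0,1].
\end{equation}
It is small when some direction that matters at level $\lambda$ is almost invisible outside a set of probability $\beta$. We prove that if $\ell(\beta)$ is bounded below, then the error is $O(\lambda)$ with probability $1-\delta$ once
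\begin{equation}\label{eq:new}
m\ \ge\ \max\Big\{C R,\ (1+\eps)\frac{\ln(16d/\delta)}{\beta}\Big\}.
\end{equation}
The constants depend only on $\eps$ and on the lower bound for the gap. Since $\|P_{BB}\|_2\le Rq(B)$, the choice $\beta=1/(2R)$ is always allowed, so (\ref{eq:new}) contains (\ref{eq:old}). Conversely, if $\ell(\beta)$ is close to zero, then the regularized method needs about $\ln(1/\delta)/\beta$ columns.

Earlier bounds without the logarithm rely on additional structure. The results of \citet{SV}, \citet{KM} and \citet{Oliveira} give a sample size linear in the dimension when all one dimensional marginals satisfy a moment or small ball condition with dimension free constants. Such conditions keep $\ell(\beta)$ bounded below for a constant $\beta$, whereas we need this only for $\beta$ of order $\ln d/d$. The universality bounds of \citet{BvH} require summands that are small by a polylogarithmic factor, which excludes $m=O(d)$. The comparison theorems of \citet{Tropp25,Tropp26} reduce the problem to a Gaussian matrix, whose smallest eigenvalue must still be estimated. Closest in spirit are two special settings where the obstruction is known: small cuts for the connectivity of a sampled graph~\citep{Karger}, and large empty balls for isotropic Sobolev spaces~\citep{KS}. To our knowledge, no such criterion was known for general kernel matrices. Methods that choose the columns adaptively, such as those studied in~\citep{BSS,Epperly}, are outside our scope.

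\section{Approximation Error Bounds for the Nystr\"{o}m Method}\label{sec:bounds}

Let $i_1,\ldots,i_m$ be the sampled indices, and let $S$ be the $N\times m$ matrix with columns $e_{i_j}/\sqrt{mq_{i_j}}$. The Nystr\"{o}m approximation and its regularized version~\citep{Bach,AM} are
\[
\Kh=KS(S^\top KS)^{\dagger}S^\top K,\qquad
\Kh_\lambda=KS(S^\top KS+\lambda I)^{-1}S^\top K .
\]
They satisfy $\Kh_\lambda\preceq\Kh\preceq K$.

\subsection{Preliminaries}

Let $z_i=P^{1/2}e_i$. Then $\sum_i z_iz_i^\top=P$, $\|z_i\|^2=P_{ii}$, and $\|\sum_{i\in B}z_iz_i^\top\|_2=\|P_{BB}\|_2$. The matrix
\[
H=I-P+\frac1m\sum_{j=1}^m\frac{z_{i_j}z_{i_j}^\top}{q_{i_j}}
\]
is the regularized empirical integral operator, normalized so that $\E H=I$.

We call the problem \emph{homogeneous} if $q$ is uniform and $K$ is invariant under a transitive group of permutations of $[N]$. A stationary kernel on a periodic grid is an example. In this case $R=d$.

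For a finite measure $\nu$ on $\R^n$, a \emph{Poisson sample} with intensity $\nu$ consists of a Poisson number of independent points. Their number has mean $\nu(\R^n)$, and each has law $\nu/\nu(\R^n)$. For $h\ge0$ such a sample satisfies $\E e^{-\sum_j h(x_j)}=\exp(-\int(1-e^{-h})\,d\nu)$.

\subsection{Bounding the Approximation Error by the Smallest Eigenvalue}

The following reduction is standard.

\begin{prop}\label{prop:red}
We have
\[
K-\Kh_\lambda\preceq\frac{\lambda}{\lmin(H)}P
\qquad\text{and}\qquad
\|K-\Kh_\lambda\|_2\ge\lambda\Big(\frac1{\lmin(H)}-1\Big).
\]
\end{prop}
\begin{proof}
The Woodbury identity gives
\[
K-\Kh_\lambda=\lambda K^{1/2}(K^{1/2}SS^\top K^{1/2}+\lambda I)^{-1}K^{1/2}=\lambda P^{1/2}H^{-1}P^{1/2},
\]
which proves the first claim. The norm of this matrix is $\lambda\|H^{-1/2}PH^{-1/2}\|_2$. Since $I-P\preceq H$, we have $H^{-1/2}PH^{-1/2}\succeq H^{-1}-I$.
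\end{proof}

\subsection{Bounding the Smallest Eigenvalue by a Single Direction}

The next theorem is our main technical result. It holds for arbitrary distributions of bounded vectors.

\begin{thm}\label{thm:core}
For every $\eps\in(0,1)$ there is a constant $C_\eps=\exp(O(\eps^{-2}))$ with the following property. Let $\sigma,\rho>0$ and $d\ge1$. Let $\nu$ be a finite measure on $\{x\in\R^n:\|x\|^2\le\rho\}$ such that $\Sigma=\int xx^\top d\nu$ satisfies
\[
\Sigma\preceq\sigma I,\qquad \tr\Sigma\le\sigma d .
\]
Let $0\preceq A_0\preceq\sigma I$ be deterministic, and let $X=A_0+\sum_jx_jx_j^\top$, where $(x_j)$ is a Poisson sample with intensity $\nu$. Then for every $\xi\in\R$,
\[
\Pr\big(\lmin(X)\le\xi\big)\ \le\ 8d\;e^{\eps\sigma+C_\eps\rho}\,\max_{\|u\|=1}\E\, e^{\xi-u^\top Xu}.
\]
\end{thm}

The last factor is the scalar Chernoff bound for the event $u^\top Xu\le\xi$, and its usual free parameter is obtained by rescaling $X$. Thus the whole sphere costs no more than a union bound over $8d$ directions, provided that we shift $\xi$ by $\eps\sigma+C_\eps\rho$. This shift contains no logarithm.

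The proof is in Appendices A and B. We let the points arrive in continuous time and follow the resulting matrix $A$. The potential $\tr e^{-A}$ is not enough on its own, because a new point can lift only one eigenvalue out of a cluster of small eigenvalues. However, a point $v$ whose effect is lost in this way has a large value of $v^\top(A-s-\ii)^{-1}v$ at some level $s$ below the cluster. We add a second potential that records these large values, integrated over $v$ with respect to $\nu$. Its evolution is governed by one direction at a time, except when the arriving point $x$ also has a large value. Because $x$ and $v$ are integrated against the same measure, we can exchange their roles and charge this loss to the potential of $x$.

The use of resolvent potentials under rank one updates goes back to \citet{BSS} and \citet{SV}, and evaluating the resolvent off the real axis is standard in random matrix theory. We also need a special case of the theorem of \citet{Stahl}, which \citet{Tropp25} applied to lower tails. We prove that case directly.

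\subsection{Upper and Lower Bounds by the Deletion Gap}

\begin{thm}\label{thm:upper}
For every $\eps\in(0,1)$ there is a constant $C'_\eps$ such that the following holds whenever $m\ge C'_\eps R$. Let $\beta>0$ and $\tau\in(0,1)$ satisfy $\tau\ell(\beta)>\eps$. Then, with probability at least
\[
1-16d\,\exp\big(-m\beta(1-\tau+\tau\ln\tau)\big),
\]
we have
\[
0\preceq K-\Kh\preceq K-\Kh_\lambda\preceq\frac{\lambda}{\tau\ell(\beta)-\eps}\,P .
\]
\end{thm}
\begin{proof}
Write $\ell=\ell(\beta)$, $y=\ln(1/\tau)$ and $\sigma=m\beta y/\ell$. Let $\nu$ give mass $mq_i$ to the point $x_i=\sqrt{\sigma/(mq_i)}\,z_i$, and let $A_0=\sigma(I-P)$. Then $\Sigma=\sigma P$, and we may take $\rho=\sigma R/m$ in Theorem~\ref{thm:core}.

Fix a unit vector $u$ and let $B=\{i:(u^\top x_i)^2>y\}$. We claim that
\begin{equation}\label{eq:scalar}
-\ln\E e^{-u^\top Xu}=u^\top A_0u+\int\big(1-e^{-(u^\top x)^2}\big)d\nu\ \ge\ m\beta(1-\tau).
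\end{equation}
If $q(B)>\beta$, the indices in $B$ already contribute this much. Otherwise we use $1-e^{-a}\ge a(1-\tau)/y$ for $0\le a\le y$, together with $(1-\tau)/y\le1$. The left side is then at least
\[
\frac{1-\tau}{y}\,\sigma\,u^\top\Big(I-\sum_{i\in B}z_iz_i^\top\Big)u\ \ge\ \frac{1-\tau}{y}\,\sigma\ell=m\beta(1-\tau).
\]

Set $C'_\eps=2C_{\eps/2}/\eps$, so that $C_{\eps/2}\rho\le\eps\sigma/2$. Theorem~\ref{thm:core} with $\eps/2$ and (\ref{eq:scalar}) give
\[
\Pr\big(\lmin(X)\le\sigma(\tau\ell-\eps)\big)\le8d\,e^{\sigma\tau\ell-m\beta(1-\tau)}=8d\,e^{-m\beta(1-\tau+\tau\ln\tau)} .
\]
Construct $X$ and $H$ from the same sequence of indices. The size of the Poisson sample is independent of this sequence and has median $m$. When it is at most $m$, we have $X\preceq\sigma H$. Hence $\Pr(\lmin(H)\le\tau\ell-\eps)$ is at most twice the bound above, and Proposition~\ref{prop:red} completes the proof.
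\end{proof}

Since $1-\tau+\tau\ln\tau\to1$ as $\tau\to0$, Theorem~\ref{thm:upper} implies (\ref{eq:new}). The converse is elementary and is proved in Appendix C.

\begin{thm}\label{thm:lower}
Let $0<\beta\le1/2$ and $\eta\in(0,1)$. The event
\[
\|K-\Kh_\lambda\|_2\ \ge\ \lambda\Big(\frac{\eta}{2\ell(\beta)}-1\Big)
\]
has probability at least $(1-\eta)(1-\beta)^m$. If the problem is homogeneous, it also has probability at least
\[
\frac{(1-\eta)^2}{1+\beta(1-\beta)^{-m}} .
\]
\end{thm}

The two theorems answer the question of Section~\ref{sec:back}. In the corollaries below, $(K,\lambda,q)$ runs through an arbitrary sequence of problems with $d\to\infty$.

\begin{cor}\label{cor:iff}
Assume $R=O(d)$, as is always true for leverage score sampling. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that, for all large $d$, some $m\le Cd$ gives $\|K-\Kh_\lambda\|_2\le C\lambda$ with probability at least $1-1/d$.
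\item[(ii)] There is a constant $c>0$ such that $\ell(c\ln d/d)\ge c$ for all large $d$.
\end{enumerate}
For homogeneous problems, the equivalence also holds with $1/2$ in place of $1-1/d$.
\end{cor}
\begin{proof}
Assume (ii). Apply Theorem~\ref{thm:upper} with $\beta=c\ln d/d$, $\tau=1/2$, $\eps=c/4$ and $m=\lceil\max\{C'_\eps R,21d/c\}\rceil$. Since $1-\tau+\tau\ln\tau>1/7$, the error exceeds $4\lambda/c$ with probability at most $16d^{-2}$.

Assume (i), and let $\beta=\ln d/(4Cd)$. Then $(1-\beta)^m\ge d^{-1/2}$ for large $d$. For $\eta=1/4$, the event in Theorem~\ref{thm:lower} therefore has probability greater than $1/d$. In the homogeneous case its probability is at least $9/16-o(1)>1/2$. In both cases it meets the event in (i), so $\ell(\beta)\ge1/(8C+8)$.
\end{proof}

\begin{cor}\label{cor:sharp}
Assume that the problems are homogeneous. Let $\beta=o(\ln d/d)$, and suppose that for every fixed $\eps\in(0,1)$,
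\[
\liminf\ell((1-\eps)\beta)>0\qquad\text{and}\qquad\ell((1+\eps)\beta)\to0 .
\]
Fix $\eps\in(0,1)$. If $m\ge(1+\eps)\ln d/\beta$, then $\|K-\Kh_\lambda\|_2=O(\lambda)$ with probability tending to one. If $m\le(1-\eps)\ln d/\beta$, then $\|K-\Kh_\lambda\|_2/\lambda\to\infty$ in probability.
\end{cor}
\begin{proof}
In the first case $m/R\to\infty$. Choose $\eps'$ and $\tau$ so small that $(1+\eps)(1-\eps')(1-\tau+\tau\ln\tau)>1$, and apply Theorem~\ref{thm:upper} at $(1-\eps')\beta$. In the second case, $\beta'=(1+\eps)\beta$ satisfies $\beta'(1-\beta')^{-m}\le d^{-\eps^2+o(1)}$. Apply Theorem~\ref{thm:lower} at $\beta'$ with $\eta$ arbitrarily small.
\end{proof}

\paragraph{Remark (power laws)} Theorem~\ref{thm:upper} is a semidefinite inequality, so it controls several norms at once. Under the assumption of Corollary~\ref{cor:iff} and condition (ii), $m=\Theta(d)$ columns give spectral, Frobenius and trace errors $O(\lambda)$, $O(\lambda\sqrt d)$ and $O(\lambda d)$. Suppose that the $j$th eigenvalue of $K$ is of order $Nj^{-\alpha}$ with $\alpha>1$, and that $m\le N/2$. These errors are then
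\[
O(N/m^{\alpha}),\qquad O(N/m^{\alpha-1/2}),\qquad O(N/m^{\alpha-1}).
\]
Each has the order of the best rank $m$ approximation. In spectral norm, (\ref{eq:old}) loses a factor $(\ln m)^\alpha$.

\paragraph{Remark (two examples)} Let $K$ be the Gram matrix of the vectors $e_a-e_b\in\R^n$ with $a<b$, let $\lambda=1$, and sample uniformly. A graph with $|B|$ edges has Laplacian norm at most $|B|+1$, so $\|P_{BB}\|_2\le(|B|+1)/n$. By (\ref{eq:new}), $(1+\eps)\frac n2\ln n$ columns suffice. This is the connectivity threshold of the random graph, with its exact constant.

Next let $K$ be the Gram matrix of the standard basis of $\R^r$ together with a normalized Hadamard basis, again with $\lambda=1$ and uniform sampling. Here $\|P_{BB}\|_2\le(1+|B|/\sqrt r)/3$, so $O(r)$ columns suffice. For $m=\Theta(r)$, some column is typically drawn $\Omega(\ln r/\ln\ln r)$ times, and $\|H-I\|_2\to\infty$. Thus Theorem~\ref{thm:upper} covers cases in which the integral operator does not concentrate.

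\paragraph{Remark (regularization)} The lower bounds concern $\Kh_\lambda$, and this restriction cannot be dropped. Take a matrix with $r$ large diagonal blocks of ones, and perturb its rank $r$ factor into general position. The matrix $P$ changes arbitrarily little, but the unregularized method becomes exact from any $r$ distinct columns.

\section{Conclusion}\label{sec:conc}

Once $m$ exceeds a large constant multiple of $R$, the deletion gap decides whether the regularized Nystr\"{o}m method succeeds with high probability. The logarithm in the classical bound is the price of hitting every small indispensable set of columns, and it disappears when there are no such sets. Our constants grow like $\exp(O(\eps^{-2}))$, and we have not determined their correct order. It also remains to describe uniform sampling for highly coherent matrices in the range $m\ll R$.

\appendix
\section*{Appendix A: Lemmas on a Single Vector}

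In Appendices A and B, $O(\cdot)$ hides absolute constants only. Let $0<\zeta\le\zeta_0$, where $\zeta_0$ is a sufficiently small absolute constant, and set
\[
k=2\zeta^{-2},\qquad M=\zeta^{-2}e^{k},\qquad\gamma=\zeta^2/M .
\]
Fix a real symmetric matrix $A$ with orthonormal eigenvectors $u_j$ and eigenvalues $a_j$, and a real vector $v\ne0$. Let $\mu=\sum_j(v^\top u_j)^2\delta_{a_j}$ be the spectral measure of $v$. For $s\in\R$ define
\begin{align*}
f(s)&=(A-s-\ii)^{-1}v, & g(s)&=v^\top f(s)=\int\frac{d\mu(y)}{y-s-\ii},\\
G(s)&=\|f(s)\|^2=\im g(s), & F(s)&=(\re g(s)-\gamma)_+ .
\end{align*}
The transpose involves no complex conjugation. Note that $g'=f^\top f$, so $|g'|\le G$. Put
\[
T=v^\top e^{-A}v,\qquad \Phi=\int_\R e^{-s}F(s)\,ds,\qquad\Delta=\zeta\Phi+MT,
\]
and $W(E)=\int_Ee^{-s}G(s)\,ds$ for $E\subseteq\R$. We use three sets of levels:
\[
\A=\{\re g>\gamma\},\qquad\A'=\{\re g+G>\gamma\},\qquad\C=\{|g|\ge2\gamma\}.
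\]
The function $\re g$ is rational and vanishes at infinity. Hence $\A$ is a finite union of bounded open intervals. We call their left endpoints \emph{entry points}.

Let $\mu_-(s)=\mu((-\infty,s+k])$. A level $s$ is \emph{regular} if $\mu_-(s)\le\zeta^2G(s)$. By Fubini's theorem,
\begin{equation}\label{eq:irr}
\int_\R e^{-s}\mu_-(s)\,ds=e^kT,\qquad\text{and so}\qquad W(\{s\text{ not regular}\})\le MT .
\end{equation}

\begin{lemma}\label{lem:reg}
If $s$ is regular, there are a real unit vector $u$ and a number $g_0>0$ such that for all $|h|\le1/\zeta$,
\[
\big\|f(s+h)-\sqrt{G(s)}\,u\big\|=O(\zeta)\sqrt{G(s)},\qquad g(s+h)=(1+O(\zeta))g_0 .
\]
In particular, $G(s+h)$ and $g'(s+h)$ both equal $(1+O(\zeta))G(s)$.
\end{lemma}
\begin{proof}
Let $w=\sum_{a_j>s+k}(v^\top u_j)u_j/(a_j-s)$ and $g_0=v^\top w$. For $y>s+k$ we have $(y-s-h-\ii)^{-1}=(1+O(\zeta))(y-s)^{-1}$. For every $y$ this number has modulus at most $1$. Therefore
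\[
\|f(s+h)-w\|\le O(\zeta)\|w\|+\zeta\sqrt{G(s)},\qquad|g(s+h)-g_0|\le O(\zeta)g_0+\zeta^2G(s).
\]
Taking $h=0$ gives $\|w\|=(1+O(\zeta))\sqrt{G(s)}$, and hence $g_0\ge k\|w\|^2\ge G(s)$. The claims follow with $u=w/\|w\|$.
\end{proof}

If $s_0$ is an entry point and $(s_0,s_0+1/\zeta]$ contains a regular level $s_1$, we call this interval a \emph{window}. By Lemma~\ref{lem:reg} at $s_1$, with $G_*=G(s_1)$, there is a real unit vector $u$ such that for $0<h\le1/\zeta$,
\begin{equation}\label{eq:win}
\big\|f(s_0+h)-\sqrt{G_*}\,u\big\|=O(\zeta)\sqrt{G_*},\qquad F(s_0+h)=(1+O(\zeta))G_*h .
\end{equation}
So each window lies in the component of $\A$ that starts at $s_0$, and different windows are disjoint. Let $\G$ be their union. The integrals of $e^{-s}G$ and of $e^{-s}F$ over a window both equal $(1+O(\zeta))G_*e^{-s_0}$. It follows that
\begin{equation}\label{eq:winsum}
W(\G)\le2\Phi,\qquad\sum_{\text{windows}}G_*e^{-s_0}\le2\Phi .
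\end{equation}

\begin{lemma}\label{lem:sets}
We have
\begin{gather*}
W(\A)\le W(\A')=O(\Phi+MT),\qquad W(\A\setminus\G)=O(\Delta),\\
\int_{\C}e^{-s}G(s)\Big(1+\frac1{|1+g(s)|}\Big)ds=O(\Delta).
\end{gather*}
\end{lemma}
\begin{proof}
Suppose that $E$ consists of regular levels and that $E+h\subseteq\A$ for some $|h|\le1/\zeta$. Lemma~\ref{lem:reg} gives $G(s)\le2G(s+h)$ on $E$, and so
\begin{equation}\label{eq:shift}
W(E)\le2e^{h}\,W(\A).
\end{equation}

Let $s\in\A\setminus\G$ be regular. The entry point of its component is smaller than $s-1/\zeta$, since otherwise $s$ would lie in a window. Thus $s-1/\zeta\in\A$. From (\ref{eq:irr}), (\ref{eq:shift}) and $e^{-1/\zeta}\le\zeta$ we get
\[
W(\A\setminus\G)\le2\zeta W(\A)+MT .
\]
Since $W(\A)$ is finite, (\ref{eq:winsum}) now gives $W(\A)=O(\Phi+MT)$ and $W(\A\setminus\G)=O(\Delta)$.

If $s\in\A'$ is regular, then $\re g(s+2)\ge\re g(s)+G(s)>\gamma$ by Lemma~\ref{lem:reg}. Hence $W(\A')\le2e^2W(\A)+MT$.

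If $s\in\C$ is regular, then $\re g(s-1/\zeta)\ge(1-O(\zeta))|g(s)|>\gamma$. Hence $W(\C)\le2\zeta W(\A)+MT=O(\Delta)$. Where $\re g\ge-1/2$, we have $|1+g|^{-1}\le2$. Where $\re g<-1/2$, we have $\mu_-(s)\ge1$, because $\re(y-s-\ii)^{-1}$ is at least $-1/2$ and is negative only for $y<s$. At such levels $G/|1+g|\le1\le\mu_-(s)$, and (\ref{eq:irr}) completes the proof.
\end{proof}

The last lemma bounds the error made in linearizing the trace exponential.

\begin{lemma}\label{lem:trace}
$\tr e^{-(A+vv^\top)}-\tr e^{-A}+T\le O(\gamma)\,(\Phi+MT)$.
\end{lemma}
\begin{proof}
Let $T(\theta)=v^\top e^{-(A+\theta vv^\top)}v$. The left side equals $\int_0^1(T(0)-T(\theta))\,d\theta$.

We first show that $T(\cdot)$ is convex on $\R$. Choose an orthonormal basis with first vector $v/\|v\|$ in which $A$ is tridiagonal. After changing signs of the other basis vectors, the off-diagonal entries are nonpositive, so $e^{-A/j}$ has nonnegative entries. Then $v^\top(e^{-A/j}e^{-\theta vv^\top/j})^jv$ is a polynomial in $e^{-\theta\|v\|^2/j}$ with nonnegative coefficients. It is convex in $\theta$, and it tends to $T(\theta)$ as $j\to\infty$.

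Put $\theta_0=1/(32\gamma)$. By convexity, $T(0)-T(\theta)\le32\gamma\,T(-\theta_0)$ for $0\le\theta\le1$. In view of Lemma~\ref{lem:sets}, it remains to prove $T(-\theta_0)=O(T+W(\A))$.

Let $\tilde\mu$ be the spectral measure of $v$ for the matrix $A-\theta_0vv^\top$. We claim that for $c>s$,
\begin{equation}\label{eq:pull}
\int_{y>c}\frac{d\mu(y)}{y-s}\le16\gamma\quad\Longrightarrow\quad\tilde\mu((-\infty,s])\le4\mu((-\infty,c]).
\end{equation}
Write $v=v_1+v_2$, where $v_2$ is the component in the spectral subspace of $A$ above $c$. Let $u$ be an eigenvector of $A-\theta_0vv^\top$ with eigenvalue $a\le s$. Projecting the equation $(A-a)u=\theta_0(v^\top u)v$ onto that subspace gives
\[
v_2^\top u=(v^\top u)\,\theta_0\int_{y>c}\frac{d\mu(y)}{y-a}.
\]
The factor multiplying $v^\top u$ lies in $[0,1/2]$, so $|v^\top u|\le2|v_1^\top u|$. Squaring and summing over orthonormal eigenvectors proves (\ref{eq:pull}).

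The function $b(s)=\int d\mu(y)/\max\{y-s,1\}$ is continuous and nondecreasing, and it vanishes at $-\infty$. Let $s_*$ be the first level at which it equals $8\gamma$, with $s_*=\infty$ if there is none. For $s\le s_*$ we apply (\ref{eq:pull}) with $c=s+1$. For $s>s_*$ we apply it with $c=2s-s_*+1$. This is allowed because $y-s\ge(y-s_*)/2$ for $y>c$, and in this case $\mu((-\infty,c])\le8\gamma(c-s_*)$. We obtain
\[
T(-\theta_0)=\int_\R e^{-s}\tilde\mu((-\infty,s])\,ds\le4eT+96\gamma e^{-s_*}.
\]
Suppose that $s_*$ is finite. If $\mu((-\infty,s_*+1])\ge\gamma$, then $\gamma e^{-s_*}\le eT$. Otherwise the part $y>s_*+1$ contributes at least $7\gamma$ to $b(s_*)$, and so $\re g(s_*)\ge7\gamma/2-\gamma/2=3\gamma$. Let $s_0$ be the entry point of the component of $\A$ that contains $s_*$. Then $2\gamma\le\int_{s_0}^{s_*}|g'|\,ds\le e^{s_*}W(\A)$. In both cases $\gamma e^{-s_*}=O(T+W(\A))$.
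\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{thm:core}}

Define $\Lambda$ by $e^{-\Lambda}=\max_{\|u\|=1}\E e^{-u^\top Xu}$, and let $\Ab=A_0-\Lambda I$. For every real unit vector $u$,
\begin{equation}\label{eq:hyp}
u^\top\Ab u+\int\big(1-e^{-(u^\top x)^2}\big)d\nu(x)\ \ge\ 0 .
\end{equation}
In particular $\Ab+\Sigma\succeq0$. As $\Lambda\ge0$, this gives $\|\Ab\|_2\le\sigma$.

Let points arrive with intensity $\nu$ per unit time, and let $A(t)$ be $t\Ab$ plus the sum of $xx^\top$ over the points that have arrived by time $t$. Then $A(1)$ has the law of $X-\Lambda I$. The generator of this process is
\[
\Lg h(A)=\frac{d}{dt}h(A+t\Ab)\Big|_{t=0}+\int\big(h(A+xx^\top)-h(A)\big)\,d\nu(x).
\]
We attach a subscript to the objects of Appendix A to show the vector on which they depend. Zero vectors contribute nothing and can be ignored. Let $\varphi(y)=e^{-y}-1+y$ for $y<0$, and $\varphi(y)=0$ for $y\ge0$. Define
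\[
\Psi(A)=\int\Phi_v\,d\nu(v),\qquad\Theta(A)=\int T_v\,d\nu(v)=\tr(\Sigma e^{-A}),\qquad Z(A)=\tr\varphi(A).
\]
Since $e^{-y}\le2\varphi(y)+2$, we have
\begin{equation}\label{eq:theta}
\Theta\le2\sigma(Z+d).
\end{equation}

\paragraph{Step 1: one arrival.} Fix $v$, $x$ and $s$, and write $f_v(s)=a+\ii b$ with $a$ and $b$ real. When $A$ is replaced by $A+xx^\top$, the Sherman--Morrison formula shows that $g_v$ becomes
\[
g_v^+=g_v-\frac{(x^\top f_v)^2}{1+g_x}.
\]
Let $F_v^+=(\re g_v^+-\gamma)_+$. We claim that
\begin{align}
F_v^+-F_v\ \le\ &-\min\{F_v,(x^\top a)^2\}+\mathbf 1_{\A'_v}(s)\big(4\gamma|x^\top f_v|^2+2(x^\top b)^2\big)\nonumber\\
&+\mathbf 1_{\C_x}(s)\,|x^\top f_v|^2\Big(1+\frac1{|1+g_x|}\Big).\label{eq:jump}
\end{align}
For $s\in\C_x$ this follows from $F_v^+-F_v\le|g_v^+-g_v|$. For $s\notin\C_x$ we have $|(1+g_x)^{-1}-1|\le4\gamma$, so
\[
\re g_v^+\le\re g_v-(1-4\gamma)(x^\top a)^2+(1+4\gamma)(x^\top b)^2 .
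\]
This gives (\ref{eq:jump}) when $s\in\A'_v$. For the remaining case, note that $b=((A-s)^2+1)^{-1}v$. The Cauchy--Schwarz inequality gives $(x^\top b)^2\le G_xG_v\le2\gamma G_v$. Hence $\re g_v^+\le\re g_v+G_v\le\gamma$ when $s\notin\A'_v$, and both sides of (\ref{eq:jump}) vanish.

\paragraph{Step 2: the error terms.} Multiply (\ref{eq:jump}) by $e^{-s}$ and integrate over $s$, $x$ and $v$.

In the second term, integrate first over $x$. Since $\Sigma\preceq\sigma I$, the result is at most $\sigma(4\gamma G_v+2\|b\|^2)$ on $\A'_v$. We have $\|b\|^2=O(\zeta)G_v$ at regular levels by Lemma~\ref{lem:reg}, and $\|b\|^2\le G_v$ everywhere. By (\ref{eq:irr}) and Lemma~\ref{lem:sets}, the integral over $s$ is $O(\sigma\Delta_v)$.

In the third term, integrate first over $v$. The resolvent is a symmetric matrix, so $x^\top f_v=v^\top f_x$ and
\[
\int|x^\top f_v|^2\,d\nu(v)\le\sigma G_x .
\]
By Lemma~\ref{lem:sets}, applied to $x$, the integral over $s$ is $O(\sigma\Delta_x)$.

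The derivative of $g_v$ in the direction $\Ab$ is $-f_v^\top\Ab f_v$, and $\re g_v=\gamma$ at only finitely many levels. We may therefore differentiate $\Phi_v$ under the integral sign, which yields
\begin{equation}\label{eq:LPsi0}
\Lg\Psi\le\int\big(-\Gamma_v+O(\sigma\Delta_v)\big)\,d\nu(v),\qquad\Gamma_v=\int_{\A_v}e^{-s}J_v(s)\,ds,
\end{equation}
where
\[
J_v=\re\big(f_v^\top\Ab f_v\big)+\int\min\{F_v,(x^\top a)^2\}\,d\nu(x).
\]

\paragraph{Step 3: the main term.} We show that $\Gamma_v\ge-O(\sigma\Delta_v)$. Since $J_v\ge-\sigma G_v$, Lemma~\ref{lem:sets} gives this bound for the integral over $\A_v\setminus\G_v$.

Consider a window, with $s_0$, $G_*$ and $u$ as in (\ref{eq:win}). At the level $s_0+h$,
\[
\int\big|(x^\top a)^2-G_*(x^\top u)^2\big|\,d\nu(x)\le\sigma\big\|a-\sqrt{G_*}\,u\big\|\,\big\|a+\sqrt{G_*}\,u\big\|=O(\zeta\sigma G_*).
\]
Using (\ref{eq:win}) also for $F_v$ and for the term with $\Ab$, we get
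\[
J_v(s_0+h)\ge G_*\big(Q(h)-O(\zeta\sigma)\big),\qquad Q(h)=u^\top\Ab u+\int\min\{h,(x^\top u)^2\}\,d\nu(x).
\]
Now $\int_0^\infty e^{-h}\min\{h,y\}\,dh=1-e^{-y}$ for $y\ge0$. Thus $\int_0^\infty e^{-h}Q(h)\,dh$ is exactly the left side of (\ref{eq:hyp}), and it is nonnegative. Since $|Q|\le2\sigma$, stopping this integral at $h=1/\zeta$ changes it by $O(\zeta\sigma)$. So the window contributes at least $-O(\zeta\sigma)G_*e^{-s_0}$ to $\Gamma_v$. By (\ref{eq:winsum}), all windows together contribute at least $-O(\zeta\sigma\Phi_v)$. From (\ref{eq:LPsi0}) we conclude that
\begin{equation}\label{eq:LPsi}
\Lg\Psi\le O(\sigma)\,(\zeta\Psi+M\Theta).
\end{equation}

\paragraph{Step 4: the trace.} The function $\psi(y)=e^{-y}-\varphi(y)$ is convex and continuously differentiable, so $\tr\psi(A+xx^\top)-\tr\psi(A)\ge x^\top\psi'(A)x$. Equivalently,
\[
Z(A+xx^\top)-Z(A)\le x^\top\varphi'(A)x+\big(\tr e^{-(A+xx^\top)}-\tr e^{-A}+T_x\big).
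\]
We have $\varphi'\le0$ and $\Ab+\Sigma\succeq0$. Lemma~\ref{lem:trace} therefore gives
\begin{equation}\label{eq:LZ}
\Lg Z\le\tr\big(\varphi'(A)(\Ab+\Sigma)\big)+O(\gamma)(\Psi+M\Theta)\le O(\gamma)(\Psi+M\Theta).
\end{equation}

\paragraph{Step 5: combining the potentials.} Let
\[
U=Z+d+\frac{\zeta}{M\sigma}\Psi .
\]
Recall that $\gamma=\zeta^2/M$. Inequalities (\ref{eq:LPsi}), (\ref{eq:LZ}) and (\ref{eq:theta}) give
\[
\Lg U\le O(\zeta^2/M)\,\Psi+O(\zeta)\,\Theta\le O(\zeta\sigma)\,U .
\]
Take $\zeta$ to be a sufficiently small absolute multiple of $\eps$, so that $\Lg U\le\eps\sigma U$.

For $t\le1$ we have $A(t)\succeq-\sigma I$. On this set of matrices, $F_v\le\rho$ and $F_v$ vanishes for $s<-\sigma-\rho/\gamma$, so $U$ is bounded and Lipschitz. The jump rate is finite. Dynkin's formula and Gr\"{o}nwall's inequality now give $\E\,U(A(1))\le e^{\eps\sigma}U(0)$.

At $A=0$ we have $Z=0$ and $\re g_v(s)=-s\|v\|^2/(s^2+1)$. So $F_v\le\|v\|^2$, and $F_v$ vanishes for $s<-\rho/\gamma$. It follows that $\Psi(0)\le\sigma d\,e^{\rho/\gamma}$ and $U(0)\le2d\,e^{\rho/\gamma}$. With $C_\eps=1/\gamma$ we have proved
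\[
\E\tr\varphi(X-\Lambda I)\le2d\,e^{\eps\sigma+C_\eps\rho}.
\]
Put $z=\Lambda-\xi$. If $z\ge2$, then $\varphi(-z)\ge e^z/2$, and Markov's inequality gives
\[
\Pr(\lmin(X)\le\xi)\le4d\,e^{\eps\sigma+C_\eps\rho-z}.
\]
If $z<2$, then $8d\,e^{-z}>1$ and the claimed bound is trivial. \qed

\section*{Appendix C: Proof of Theorem~\ref{thm:lower}}

Write $\ell=\ell(\beta)$. The claim is trivial if $\ell=1$. Otherwise let $B$ attain the maximum in (\ref{eq:gap}), and let $b=q(B)\in(0,\beta]$. Choose a unit vector $u$ with $u^\top(I-\sum_{i\in B}z_iz_i^\top)u=\ell$. The sample misses $B$ with probability $(1-b)^m$. Conditionally on this event, $u^\top Hu$ has mean at most $\ell/(1-b)\le2\ell$. By Markov's inequality, the event
\[
\mathcal E=\{\text{the sample misses }B\text{ and }u^\top Hu\le2\ell/\eta\}
\]
has probability at least $(1-\eta)(1-b)^m$. On $\mathcal E$, Proposition~\ref{prop:red} gives the stated lower bound for the error.

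Now let the problem be homogeneous. For each permutation $\pi$ in the group, define $\mathcal E_\pi$ in the same way from $\pi B$ and the permuted vector $\pi u$. Let $Y$ be the fraction of permutations for which $\mathcal E_\pi$ occurs, so that $\E Y\ge(1-\eta)(1-b)^m$. Then
\[
\E Y^2\le\operatorname*{avg}_{\pi,\pi'}\big(1-2b+q(\pi B\cap\pi'B)\big)^m .
\]
The overlap $q(\pi B\cap\pi'B)$ lies in $[0,b]$, and its average is $b^2$ by transitivity. Convexity of the $m$th power gives
\[
\E Y^2\le(1-b)(1-2b)^m+b(1-b)^m\le(1-b)^{2m}+b(1-b)^m .
\]
Hence
\[
\Pr(Y>0)\ge\frac{(\E Y)^2}{\E Y^2}\ge\frac{(1-\eta)^2}{1+b(1-b)^{-m}} .
\]
Both probability bounds decrease when $b$ is replaced by $\beta$. \qed

\end{document}
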